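\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title[H\"older extension and H\"older approximation]
{On H\"older extension and H\"older approximation of functions between UMD spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{H\"older functions, Lipschitz extension, uniform approximation, type,
cotype, UMD spaces, isomorphic characterization of Hilbert spaces}

\subjclass[2020]{Primary: 46B80, Secondary: 46B07, 46B09, 46C15, 54C20}


\begin{abstract}
Let $X$ and $Y$ be infinite-dimensional UMD spaces, let $p_X$ be the type index
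of $X$ and $q_Y$ the cotype index of $Y$, and let $0<\alpha\le 1$. If
$\alpha=p_X/q_Y$, suppose that both or neither of the indices are equal to $2$.
We show the equivalence of three properties:
\begin{enumerate}
\item $Y$-valued $\alpha$-H\"older functions on subsets of $X$ extend to $X$,
with a bounded loss in the H\"older constant.
\item Every uniformly continuous $Y$-valued function on the unit ball of $X$ is
a uniform limit of $\alpha$-H\"older functions.
\item $X$ has type $p$ and $Y$ has cotype $q$ for some $p,q$ with $\alpha\le p/q$.
\end{enumerate}
The new implication is (2)$\Rightarrow$(3), for which the UMD assumptions may be
replaced by superreflexivity of $Y$. As a consequence, a superreflexive space
$X$ is isomorphic to a Hilbert space if and only if every uniformly continuous
function from its unit ball into $X$ is a uniform limit of Lipschitz functions.
\end{abstract}

\maketitle

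For a function $f$ from a metric space into a Banach space and $0<\alpha\le 1$,
let $[f]_\alpha$ be the least $L$ such that $\|f(x)-f(x')\|\le L\,d(x,x')^\alpha$
for all $x,x'$. We call $f$ {\em $\alpha$-H\"older} if $[f]_\alpha<\infty$. All
Banach spaces are real, $B_X$ is the closed unit ball of $X$, and
\[
p_X:=\sup\{p:\ X \text{ has type } p\},\qquad
q_X:=\inf\{q:\ X \text{ has cotype } q\}.
\]
For type, cotype and the UMD property we refer to \cite{HNVW}. The following
theorem describes the exponents $\alpha$ for which extension and approximation
by $\alpha$-H\"older functions are possible between two UMD spaces.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be infinite-dimensional UMD spaces and let $0<\alpha\le1$. If
$\alpha=p_X/q_Y$, assume that either $p_X=2=q_Y$ or $p_X<2<q_Y$. Then the
following are equivalent:
\begin{enumerate}
\item[(i)] There is a constant $K$ such that for every $S\subseteq X$, every
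$\alpha$-H\"older function $f:S\to Y$ has an extension $F:X\to Y$ with
$[F]_\alpha\le K[f]_\alpha$.
\item[(ii)] Every uniformly continuous function $f:B_X\to Y$ is a uniform limit
of $\alpha$-H\"older functions.
\item[(iii)] There exist $1\le p\le 2\le q<\infty$ with $\alpha\le p/q$ such that
$X$ has type $p$ and $Y$ has cotype $q$.
\end{enumerate}
\end{theorem}

In the Lipschitz case $\alpha=1$ the assumption on the indices is automatically
satisfied. It is not needed for the implications
(iii)$\Rightarrow$(i)$\Rightarrow$(ii), which are known.

\begin{proof}
(iii)$\Rightarrow$(i): We use Ball's extension theorem \cite{Ba} in the
following form, which is \cite[Corollary 1.13]{MN} applied to the metric
$d^{p/q}$.

\smallskip
\begin{enumerate}
\item[(E)] Let $1\le p\le 2\le q<\infty$. Suppose that a metric space has Markov
type $p$ and that $Y$ has an equivalent norm with modulus of convexity of power
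type $q$. Then $Y$-valued $p/q$-H\"older functions extend from its subsets to the
whole space, and the H\"older constant grows at most by a factor depending on
$Y$, $p$, $q$ and the Markov type constant.
\end{enumerate}
\smallskip

\noindent
Every metric space has Markov type $1$ with constant $1$, and a Banach space
with an equivalent norm whose modulus of smoothness has power type $p$ has Markov
type $p$ \cite{NPSS}. By increasing $q$ in (iii) we may assume that
$\alpha=p/q$. In a UMD space, type and cotype imply martingale type and cotype
with the same exponents \cite[Section 4.3]{HNVW}. The equivalent norms required
for (E) therefore exist by Pisier's theorem \cite{Pi1}.

(i)$\Rightarrow$(ii): This holds for arbitrary Banach spaces. Let $\omega$ be
the modulus of continuity of $f$. Since $B_X$ is convex, $\omega(2)<\infty$. Let
$0<\delta<1$ and let $S$ be a maximal $\delta$-separated subset of $B_X$.
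Treating distances below and above $\sqrt\delta$ separately, we find
\[
\delta^\alpha[f|_S]_\alpha\le \e(\delta):=
\max\{\omega(\sqrt\delta),\ \omega(2)\delta^{\alpha/2}\}.
\]
The extension $F$ of $f|_S$ given by (i) satisfies
$\|F-f\|\le K\e(\delta)+\omega(\delta)$ on $B_X$, and this bound tends to $0$
with $\delta$.

(ii)$\Rightarrow$(iii): If $\alpha<p_X/q_Y$, then (iii) holds by the definition
of the indices. As UMD spaces are superreflexive, the remaining cases are covered
by the next theorem.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $X$ and $Y$ be infinite-dimensional Banach spaces with $Y$ superreflexive,
let $0<\alpha\le 1$, and suppose that {\rm (ii)} holds. Then
$\alpha\le p_X/q_Y$. If $\alpha=p_X/q_Y$, then moreover:
\begin{enumerate}
\item[(a)] $Y$ has cotype $q_Y$, provided that $q_Y>2$ or $p_X=2$;
\item[(b)] $X$ has type $p_X$, provided that $p_X<2$ or $q_Y=2$.
\end{enumerate}
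\end{theorem}

The proof rests on three lemmas. The first makes (ii) uniform. The second
constructs a uniformly continuous function which carries a Gaussian sum in $X$
to a random variable correlated with a Gaussian sum in $Y^*$, and applies (ii) to
it. The third shows that this construction is available for Gaussian sums which
are almost extremal for a type inequality.

Property (ii) does not change under renorming. By \cite{Pi1} we may therefore
assume that there are $s\ge 2$ and $\theta>0$ such that
\begin{equation}\label{eq:uc}
\Big\|\frac{y+y'}2\Big\|^s+\theta\|y-y'\|^s\le \frac{\|y\|^s+\|y'\|^s}{2},
\qquad y,y'\in Y.
\end{equation}
We put $\beta:=1/(4s)$.

\begin{lemma}\label{lem:unif}
Under the assumptions of Theorem \ref{thm:nec}, for all $H\ge1$ and $\e>0$ there
is a constant $L$ with the following property. If $S\subseteq HB_X$ and
$f:S\to B_Y$ satisfies $[f]_\beta\le H$, then there is a function $F:X\to B_Y$
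with $[F]_\alpha\le L$ and $\|F-f\|\le\e$ on $S$.
\end{lemma}

\begin{proof}
Suppose not, and for $k\ge1$ let $f_k:S_k\to B_Y$ be a counterexample for $L=k$.
Recall that the radial retraction of a Banach space onto a ball is
$2$-Lipschitz. We extend $f_k$ to $X$ by (E) with $p=1$ and $q=4s$, compose with
the radial retraction $\pi_Y$ onto $B_Y$, and multiply by
$\min\{1,(2-\|x\|/H)^+\}$. Thus we may assume that the $f_k$ are defined on $X$,
vanish outside $2HB_X$, and satisfy $\sup_k[f_k]_\beta<\infty$.

Since $\dim X=\infty$, there are $x_k\in\frac12B_X$ with mutual distances at
least $\frac14$. The terms of
\[
f(x):=\sum_{k\ge1}f_k\big(20H(x-x_k)\big)
\]
have disjoint supports, so $f$ is $\beta$-H\"older. By (ii) there is an
$\alpha$-H\"older function $G:B_X\to Y$ with $\|G-f\|\le\e/2$ on $B_X$. Let
$\pi_X$ be the radial retraction onto $HB_X$ and put
\[
F_k(x):=\pi_Y\Big(G\big(x_k+(20H)^{-1}\pi_X(x)\big)\Big).
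\]
Then $\|F_k-f_k\|\le\e$ on $S_k$ and $\sup_k[F_k]_\alpha<\infty$. For large $k$
this is a contradiction.
\end{proof}

We need some notation. Let $(e_j)_{j=1}^n$ be the unit vector basis of $l_n^2$
and $(\cdot|\cdot)$ its inner product. Let $g=(\g_1,\dots,\g_n)$ be a vector of
independent standard Gaussian variables. For an operator $u$ from $l_n^2$ into a
Banach space we write
\[
\|u\|_\g:=(\E\|ug\|^2)^{\frac12}
=\Big(\E\Big\|\sum_{j=1}^n\g_j\,ue_j\Big\|^2\Big)^{\frac12}.
\]
We shall use the ideal property $\|uR\|_\g\le\|u\|_\g\|R\|$ for operators $R$ on
$l_n^2$. A {\em density matrix} is a symmetric positive semidefinite $n\times n$
matrix $A$ with $\tr A=1$. It defines a seminorm $|\xi|_A:=(A\xi|\xi)^{1/2}$, and
\[
\E|g|_A^2=1,\qquad \E|g|_A^4=1+2\tr A^2\le 3.
\]

Let $A$ and $B$ be density matrices, and let $\kappa\ge1$ and $0<\delta\le1$.
\begin{itemize}
\item An operator $u:l_n^2\to X$ {\em $\kappa$-dominates $A$} if there is a
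seminorm $\nu$ on $l_n^2$ with $\E\nu(g)\le\kappa$ and
\[
\|u\xi\|\le\nu(\xi),\qquad |\xi|_A^4\le\|u\xi\|\,\nu(\xi)^3,\qquad \xi\in l_n^2.
\]
\item A pair of operators $v:l_n^2\to Y$, $v':l_n^2\to Y^*$ {\em
$\kappa$-represents $B$ in $Y$} if $\|v\|_\g\le\kappa$, $\|v'\|_\g\le\kappa$, and
\[
\lb v\xi,v'\zeta\rb=(B\xi|\zeta),\qquad \xi,\zeta\in l_n^2.
\]
\item We write $A\succ_\delta B$ if there is a contraction $R$ on $l_n^2$ with
\[
|R\xi|_B\le|\xi|_A\quad(\xi\in l_n^2),\qquad \tr(BR)\ge\delta.
\]
\end{itemize}
Clearly $A\succ_1A$. If $(u,u')$ $\kappa$-represents $A$ in $X$, then $u$
$2\kappa$-dominates $A$. Indeed, $|\xi|_A^2\le\|u\xi\|\,\|u'\xi\|$, so we may
take $\nu(\xi)=\|u\xi\|+\|u'\xi\|$.

\begin{lemma}\label{lem:test}
Under the assumptions of Theorem \ref{thm:nec}, for all $\kappa\ge1$ and
$0<\delta\le1$ there is a constant $c>0$, independent of $n$, with the following
property. If $u:l_n^2\to X$ $\kappa$-dominates $A$, the pair $(v,v')$
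$\kappa$-represents $B$ in $Y$, and $A\succ_\delta B$, then
\begin{equation}\label{eq:test}
\sum_{j=1}^n\|ue_j\|^\alpha\,\|v'e_j\|\ge c.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ and $R$ be as in the definitions. Choose first $\rho>0$ and then
$\lambda>0$ so that
\[
\sqrt3\,\kappa/\rho\le\delta^2/8,\qquad (\rho^s/\lambda)^2\le\delta^2/8.
\]
For $\xi\in l_n^2$ let $\phi(\xi)$ be a minimizer of
\[
\Gamma_\xi(\zeta):=\|v\zeta\|^s+\lambda|\zeta-\xi|_B
\]
on the compact convex set $\{\zeta\in(\ker v)^\perp:\ \|v\zeta\|\le\rho\}$.

Let $\zeta$ and $\zeta'$ be minimizers for $\xi$ and $\xi'$. Since
$|\Gamma_\xi-\Gamma_{\xi'}|\le\lambda|\xi-\xi'|_B$ everywhere, we have
$\Gamma_\xi(\zeta')\le\Gamma_\xi(\zeta)+2\lambda|\xi-\xi'|_B$. Hence by
\eqref{eq:uc},
\[
\Gamma_\xi(\zeta)\le\Gamma_\xi\Big(\frac{\zeta+\zeta'}2\Big)
\le\Gamma_\xi(\zeta)+\lambda|\xi-\xi'|_B-\theta\|v\zeta-v\zeta'\|^s.
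\]
It follows that the minimizer is unique, that $\phi$ is continuous, and that
\begin{equation}\label{eq:prox}
\|v\phi(\xi)-v\phi(\xi')\|^s\le \lambda\theta^{-1}|\xi-\xi'|_B.
\end{equation}

Comparison with $\zeta=0$ gives $|\phi(\xi)-\xi|_B\le|\xi|_B$ for all $\xi$. If
$\|v\xi\|\le\rho$, we may also compare with the orthogonal projection of $\xi$
onto $(\ker v)^\perp$. As $|\cdot|_B$ vanishes on $\ker v$, this gives
$|\phi(\xi)-\xi|_B\le\rho^s/\lambda$. Now $|Rg|_B\le|g|_A$, and
$\P(\|vRg\|>\rho)\le\kappa^2/\rho^2$ by the ideal property. Therefore
\[
\E|\phi(Rg)-Rg|_B^2\le(\rho^s/\lambda)^2+
(\E|g|_A^4)^{\frac12}\,\P(\|vRg\|>\rho)^{\frac12}\le\delta^2/4.
\]
Define $\Psi:l_n^2\to B_Y$ by $\Psi(\xi):=\rho^{-1}v\phi(R\xi)$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:corr}
\E\lb\Psi(g),v'g\rb=\frac1\rho\,\E(B\phi(Rg)|g)
\ge\frac1\rho\Big(\tr(BR)-\frac\delta2\Big)\ge\frac{\delta}{2\rho}.
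\end{equation}

Next choose $\e>0$ and $t\ge1$ so that
$\kappa(\e+2\sqrt{\kappa/t})\le\delta/(4\rho)$, and let
$\Omega:=\{\xi:\nu(\xi)\le t\}$. Then $\P(g\notin\Omega)\le\kappa/t$ and
$u(\Omega)\subseteq tB_X$. For $\xi,\xi'\in\Omega$ we obtain from \eqref{eq:prox}
that
\[
\rho^s\|\Psi(\xi)-\Psi(\xi')\|^s\le\lambda\theta^{-1}|\xi-\xi'|_A
\le\lambda\theta^{-1}(2t)^{\frac34}\|u\xi-u\xi'\|^{\frac14}.
\]
Thus $f(u\xi):=\Psi(\xi)$ is a well-defined function from $u(\Omega)$ to $B_Y$,
and $[f]_\beta$ is bounded in terms of $\kappa,\delta,s,\theta$. Lemma
\ref{lem:unif} provides $F:X\to B_Y$ with $\|F-f\|\le\e$ on $u(\Omega)$ and
$[F]_\alpha\le L$, where $L$ depends only on $X,Y,\alpha,\kappa,\delta$. We have
\[
(\E\|F(ug)-\Psi(g)\|^2)^{\frac12}\le\e+2\sqrt{\kappa/t},
\]
and together with \eqref{eq:corr} this gives
\begin{equation}\label{eq:corr2}
\frac\delta{4\rho}\le\E\lb F(ug),v'g\rb
=\sum_{j=1}^n\big\lb\E\big(\g_jF(ug)\big),v'e_j\big\rb.
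\end{equation}
The vector $g-2\g_je_j$ has the same distribution as $g$, and its $j$-th
coordinate is $-\g_j$. Consequently,
\[
\begin{aligned}
\big\|\E\big(\g_jF(ug)\big)\big\|
&=\tfrac12\big\|\E\g_j\big(F(ug)-F(ug-2\g_jue_j)\big)\big\|\\
&\le2^{\alpha-1}L\,\E|\g_j|^{1+\alpha}\,\|ue_j\|^\alpha\le L\|ue_j\|^\alpha.
\end{aligned}
\]
Inserting this in \eqref{eq:corr2} we obtain \eqref{eq:test} with
$c=\delta/(4\rho L)$.
\end{proof}

Let $Z$ be a nonzero Banach space with $p_Z>1$. By Pisier's theorem \cite{Pi2},
$Z$ and $Z^*$ are $K$-convex. We use this in the Gaussian form
\cite[Section 7.4]{HNVW}: there is a constant $K_Z\ge1$ such that
\begin{equation}\label{eq:Kconv}
\Big(\E\Big\|\sum_{j=1}^n\g_j\,\E(\g_jh)\Big\|^2\Big)^{\frac12}
\le K_Z(\E\|h\|^2)^{\frac12}
\end{equation}
for all $n$ and all square integrable $Z^*$-valued random variables $h$. For
$1<r\le2$ let $T_{r,n}(Z)$ be the least constant $T$ such that
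$\|z\|_\g\le T(\sum_{j=1}^n\|ze_j\|^r)^{1/r}$ for all $z:l_n^2\to Z$. The space
$Z$ has type $r$ if and only if $\sup_nT_{r,n}(Z)<\infty$.

\begin{lemma}\label{lem:extr}
Let $Z$ be a nonzero Banach space with $p_Z>1$, let $1<r\le2$, and put
$\kappa:=2K_Z$. For every $n$ there are a density matrix $M$ and a pair $(z,z')$
which $\kappa$-represents $M$ in $Z$ and satisfies
\begin{equation}\label{eq:extr}
\Big(\sum_{j=1}^n\|ze_j\|^r\Big)^{\frac1r}\le\frac2{T_{r,n}(Z)}.
\end{equation}
If $r<2$, then moreover $M\succ_\delta W$ and $W\succ_\delta M$, where $W$ is the
diagonal part of $M$ and $\delta>0$ depends only on $\kappa$ and $r$.
\end{lemma}

\begin{proof}
Choose $z$ satisfying \eqref{eq:extr} and $\|z\|_\g=1$. There is a $Z^*$-valued
random variable $h$ with $\E\|h\|^2\le4$ and $\E\lb zg,h\rb=1$. Put
$z_0e_j:=\E(\g_jh)$. Then $\|z_0\|_\g\le\kappa$ by \eqref{eq:Kconv}, and the
matrix $M_0$ defined by $(M_0\xi|\zeta)=\lb z\xi,z_0\zeta\rb$ has trace $1$.
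Write $M_0=U_0|M_0|$ with $U_0$ orthogonal. Since $\tau:=\tr|M_0|\ge1$, the first
assertion holds with $z':=\tau^{-1}z_0U_0$ and $M:=\tau^{-1}|M_0|$.

Now let $r<2$. Put $w_j:=(Me_j|e_j)$ and $m_j:=Me_j$, and let $\mu_j$ be the
spectral measure of $M$ at $e_j$. This is a probability measure on $[0,\infty)$
with mean $w_j$. We will show that, on average over $j$, a fixed proportion of
this mean comes from eigenvalues comparable to $w_j$.

Let $0<\eta<1$ and let $D$ be the diagonal matrix whose diagonal entries
$d_1,\dots,d_n$ are independent with $\P(d_j=1)=\eta$ and $\P(d_j=0)=1-\eta$. We
estimate the expected trace norm $\E\|MD\|_1$ from both sides. For fixed $D$ and
every orthogonal matrix $U$,
\[
\tr(U^*MD)=\E\lb zDg,z'Ug\rb\le\kappa\|zD\|_\g
\le\kappa T_{r,n}(Z)\Big(\sum_{j=1}^nd_j\|ze_j\|^r\Big)^{\frac1r}.
\]
Maximizing over $U$, averaging over $D$ and using \eqref{eq:extr}, we obtain
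\begin{equation}\label{eq:upper}
\E\|MD\|_1\le2\kappa\eta^{\frac1r}.
\end{equation}

For the lower bound let $G:=MDM=\sum_jd_j\,m_j\otimes m_j$. Then
\begin{equation}\label{eq:sqrt}
\|MD\|_1=\tr G^{\frac12}=\frac2\pi\int_0^\infty\tr\big(G(G+t^2)^{-1}\big)\,dt
=\frac2\pi\sum_{j=1}^n\int_0^\infty d_j\big((G+t^2)^{-1}m_j|m_j\big)\,dt.
\end{equation}
The function $C\mapsto(C^{-1}m|m)=\sup_\xi\{2(m|\xi)-(C\xi|\xi)\}$ is convex and
decreasing on the positive definite matrices, and
$\E(G\,|\,d_j=1)\le\eta M^2+m_j\otimes m_j$. Jensen's inequality and the formula
for the inverse of a rank one perturbation give
\[
\E d_j\big((G+t^2)^{-1}m_j|m_j\big)\ge\frac{\eta\,a_j(t)}{1+a_j(t)}
\ge\frac\eta2\min\{1,a_j(t)\},
\]
where
\[
a_j(t):=\big((\eta M^2+t^2)^{-1}m_j|m_j\big)
=\int\frac{\lambda^2}{\eta\lambda^2+t^2}\,d\mu_j(\lambda).
\]
For $t=\sigma\sqrt\eta$ we have $a_j(t)\ge\mu_j(\sigma,\infty)/(2\eta)$.
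Moreover, $\mu_j(w_j/\eta,\infty)\le\eta$ by Markov's inequality. Thus
\eqref{eq:sqrt} implies
\[
\E\|MD\|_1\ge\frac{\sqrt\eta}{2\pi}\sum_{j=1}^n\int_0^\infty
\min\{\eta,\mu_j(\sigma,\infty)\}\,d\sigma
\ge\frac{\sqrt\eta}{2\pi}\sum_{j=1}^n\int_{(w_j/\eta,\infty)}\lambda\,d\mu_j(\lambda).
\]
By \eqref{eq:upper}, the last sum is at most $4\pi\kappa\eta^{1/r-1/2}$. Since
$r<2$, we can fix $\eta=2^{-N}$, with an integer $N\ge2$ depending only on
$\kappa$ and $r$, such that this is at most $\frac14$. The integrals of $\lambda$
over $[0,\eta w_j)$ add up to at most $\eta\le\frac14$. As $\sum_jw_j=1$, it
follows that
\begin{equation}\label{eq:band}
\sum_{j=1}^n\int_{[2^{-N}w_j,\,2^Nw_j]}\lambda\,d\mu_j(\lambda)\ge\frac12.
\end{equation}

For $k\in\mathbb Z$ let $\Delta_k:=(2^{k-1},2^k]$, and let $P_k$ and $Q_k$ be the
spectral projections of $W$ and $M$, respectively, for this interval. For an
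integer $i$ with $|i|\le N$ put $V_i:=\sum_kQ_{k+i}P_k$. Then
\[
\tr(MV_i)=\sum_k\sum_{j:\,w_j\in\Delta_k}\int_{\Delta_{k+i}}\lambda\,d\mu_j(\lambda),
\qquad
\tr(WV_i^*)=\sum_k\sum_{j:\,w_j\in\Delta_k}w_j\,\mu_j(\Delta_{k+i}).
\]
By \eqref{eq:band} we can choose $i$ such that $V:=V_i$ satisfies
$\tr(MV)\ge1/(4N+2)$. With $b:=2^{-N-1}$, a termwise comparison gives
$\tr(WV^*)\ge b\tr(MV)$. The $P_k$ are mutually orthogonal, and so are the $Q_k$.
Hence $V$ is a contraction and
\[
|V\xi|_M^2\le\sum_k2^{k+i}\|P_k\xi\|^2\le b^{-1}|\xi|_W^2,\qquad
|V^*\xi|_W^2\le\sum_k2^{k}\|Q_{k+i}\xi\|^2\le b^{-1}|\xi|_M^2.
\]
The contractions $bV$ and $bV^*$ show that $W\succ_\delta M$ and
$M\succ_\delta W$ with $\delta=b^2/(4N+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Put $p:=p_X$. The letters $c$ and $C$ denote positive constants independent of
$n$. We begin with two constructions. In both, $W$ is a diagonal density matrix
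with diagonal entries $w_j$, and $\|\xi\|_{t,w}:=(\sum_jw_j|\xi_j|^t)^{1/t}$.

By the Maurey--Pisier theorem \cite{MP}, $l^{p_X}$ is finitely representable in
$X$ and $l^{q_Y}$ is finitely representable in $Y$. Choose $I:l_n^p\to X$ with
$\|\xi\|_p\le\|I\xi\|\le2\|\xi\|_p$. Then
\begin{equation}\label{eq:modelX}
u:=IW^{\frac1p}\ \text{ $3$-dominates $W$, and }\ \|ue_j\|\le2w_j^{1/p}.
\end{equation}
To see this take $\nu(\xi)=2\|\xi\|_{3,w}$, and note that
$\|\xi\|_{1,w}\le\|u\xi\|\le\nu(\xi)$ and
$\|\xi\|_{2,w}^4\le\|\xi\|_{1,w}\|\xi\|_{3,w}^3$. If $p=2$, then
\eqref{eq:modelX} holds for every density matrix $W$, diagonal or not, with
$\nu(\xi)=2|\xi|_W$.

Next let $2\le q<\infty$, let $q'$ be the conjugate exponent, and suppose that
$Y$ contains the spaces $l_n^q$ uniformly complemented. This means that there are
operators $J:l_n^q\to Y$ and $\Pi:Y\to l_n^q$ of norm at most $C$ such that
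$\Pi J$ is the identity. Since $\E\|g\|_{t,w}^t=\E|\g_1|^t$ for all $t\ge1$,
\begin{equation}\label{eq:modelY}
(v,v'):=(JW^{\frac1q},\Pi^*W^{\frac1{q'}})\ \text{ $C$-represents $W$ in $Y$, and }\
\|v'e_j\|\le Cw_j^{1/q'}.
\end{equation}
If $q=2$, this again holds for every density matrix $W$. Being superreflexive,
$Y$ and $Y^*$ have nontrivial type. In particular $Y$ does contain the spaces
$l_n^2$ uniformly complemented \cite{FT,Pi2}.

\smallskip
{\em Step 1.} We show that $p/\alpha\ge2$. Apply Lemma \ref{lem:test} to
\eqref{eq:modelX} and \eqref{eq:modelY}, with $q=2$ and $w_j=1/n$. This gives
$c\le Cn^{1/2-\alpha/p}$ for all $n$, and the claim follows.

\smallskip
{\em Step 2.} Let $p/\alpha\le q<\infty$ and suppose that $q>2$ or $p=2$. We show
that $Y$ has cotype $q$. Apply Lemma \ref{lem:extr} with $Z=Y^*$ and $r=q'$, and
let $W$ be the diagonal part of $M$, with entries $w_j$. Since $Y$ is reflexive
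and $M$ is symmetric, the pair $(v,v'):=(z',z)$ $\kappa$-represents $M$ in $Y$.

If $p=2$ put $A:=M$. Otherwise $r<2$, and we put $A:=W$. In both cases
$A\succ_\delta M$ with $\delta$ independent of $n$, and \eqref{eq:modelX}
provides an operator $u$ which $3$-dominates $A$ and satisfies
$\|ue_j\|^\alpha\le2w_j^{\alpha/p}\le2w_j^{1/q}$. By Lemma \ref{lem:test},
H\"older's inequality and \eqref{eq:extr},
\[
c\le2\sum_{j=1}^nw_j^{1/q}\|ze_j\|
\le2\Big(\sum_{j=1}^n\|ze_j\|^{q'}\Big)^{\frac1{q'}}\le\frac4{T_{q',n}(Y^*)}.
\]
Thus $Y^*$ has type $q'$, and therefore $Y$ has cotype $q$.

By Step 1 this applies to every $q>p/\alpha$, so $\alpha\le p_X/q_Y$. In the case
of equality, the choice $q=q_Y$ proves (a).

\smallskip
{\em Step 3.} From now on let $q:=q_Y=p/\alpha$. We check that $Y$ contains the
spaces $l_n^q$ uniformly complemented. For $q=2$ this was noted above. If $q>2$,
then $Y$ has cotype $q$ by Step 2, so $Y^*$ has type $q'$ by $K$-convexity
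\cite{Pi2}. The rest is a known argument (cf. \cite{MP,Pi2}), which we include
for completeness.

Some ultrapower $\tilde Y$ of $Y$ contains a sequence $(y_j)$ isometrically
equivalent to the unit vector basis of $l^q$. By superreflexivity $\tilde Y$ is
reflexive, and its dual is the corresponding ultrapower of $Y^*$. Extend the
coordinate functionals of $(y_j)$ to norm one functionals on $\tilde Y$, pass to
a weakly convergent subsequence, and subtract the limit, which annihilates all
$y_j$. After relabelling we obtain a weakly null sequence $(y_j^*)$, biorthogonal
to $(y_j)$, with $1\le\|y_j^*\|\le2$. Such a sequence has a subsequence with a
$2$-unconditional spreading model \cite{BeLa}. Hence for every $n$, some $n$ of
its terms form a $3$-unconditional sequence. For these terms the type $q'$
inequality gives $\|\sum_j\xi_jy_j^*\|\le C\|\xi\|_{q'}$. So the identity of
$l_n^q$ factors through $\tilde Y$ with a constant independent of $n$. Passing to
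representatives of the $n$ vectors and the $n$ functionals, and making a small
perturbation, we obtain the same for $Y$.

\smallskip
{\em Step 4.} We prove (b). We may assume that $p>1$. Apply Lemma \ref{lem:extr}
with $Z=X$ and $r=p$, and let $W$ be the diagonal part of $M$, with entries
$w_j$. The operator $u:=z$ $2\kappa$-dominates $M$.

If $q=2$ put $B:=M$. Otherwise $p<2$, and we put $B:=W$. In both cases
$M\succ_\delta B$ with $\delta$ independent of $n$. By Step 3 and
\eqref{eq:modelY} there is a pair $(v,v')$ which $C$-represents $B$ in $Y$ and
satisfies $\|v'e_j\|\le Cw_j^{1/q'}$. Since $\alpha q=p$, Lemma \ref{lem:test}
and \eqref{eq:extr} give
\[
c\le C\sum_{j=1}^n\|ze_j\|^\alpha w_j^{1/q'}
\le C\Big(\sum_{j=1}^n\|ze_j\|^p\Big)^{\frac1q}
\le C\Big(\frac2{T_{p,n}(X)}\Big)^\alpha.
\]
Hence $X$ has type $p$.
\end{proof}

For $\alpha=1$ the inequality $\alpha\le p_X/q_Y$ forces $p_X=2=q_Y$, so both (a)
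and (b) apply. Taking $X=Y$ we arrive at a characterization of Hilbert spaces.

\begin{theorem}\label{thm:hilbert}
A superreflexive Banach space $X$ is isomorphic to a Hilbert space if and only if
every uniformly continuous function $f:B_X\to X$ is a uniform limit of Lipschitz
functions.
\end{theorem}

\begin{proof}
If $X$ is isomorphic to a Hilbert space, then (i) holds with $Y=X$ and $\alpha=1$
by Kirszbraun's theorem \cite{Ki}, and (i) implies (ii). For the converse we may
assume that $\dim X=\infty$. Theorem \ref{thm:nec} shows that $X$ has type $2$
and cotype $2$, and Kwapie\'n's theorem \cite{Kw} applies.
\end{proof}

Some condition on $Y$ is needed in Theorem \ref{thm:nec}, since (i) holds for all
$X$ and all $\alpha$ when $Y=l^\infty$.

\medskip
For $X=L^p$ and $Y=L^q$ with $1<p,q<\infty$, the admissible exponents are known
to be those with $\alpha\le\min\{p,2\}/\max\{q,2\}$. The approximation problem
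for these spaces was studied by Tsar'kov \cite{Ts}; see also
\cite[Chapter 2]{BL}. The extension problem was solved by Naor \cite{Na1} and by
Naor, Peres, Schramm and Sheffield \cite{NPSS}, building on \cite{Ba}. The
negative results are obtained there by testing on the Mazur map or on similar
explicit maps, and averaging a hypothetical approximation. Lemma \ref{lem:test}
follows the same plan, with the explicit map replaced by a minimizer. The first
part of Lemma \ref{lem:extr} is the trace duality familiar from \cite{FT}.
H\"older maps into Hilbert space which preserve distances on average, such as the
map $u\xi\mapsto A^{1/2}\xi$ on the set $u(\Omega)$ in Lemma \ref{lem:test}, are
studied systematically in \cite{Na2}.

In view of these results and the Maurey--Pisier theorem, the inequality
$\alpha\le p_X/q_Y$ is to be expected. The substance of Theorem \ref{thm:nec}
lies at the critical exponent. There the failure of type or cotype need not show
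in the subspaces $l_n^r$, and for exponents other than $2$ it need not even show
on vectors of equal norm \cite{Tz}. The closest earlier results at the critical
exponent that we know of concern $\alpha=1$ and $Y=l^2$. In that case (i) implies,
by linearization \cite[Chapter 7]{BL}, that $l^2$-valued operators extend from
subspaces of $X$. This linear property implies weak type $2$ \cite{MiP}, and it
implies type $2$ for spaces with the Gordon--Lewis property \cite{CN}.

\medskip
Two endpoint cases are left undecided by Theorem \ref{thm:nec}. Let
$\alpha=p_X/q_Y$. If $p_X<2=q_Y$, we have shown that (ii) forces $X$ to have type
$p_X$, but we do not know whether it forces $Y$ to have cotype $2$. If
$p_X=2<q_Y$, then $Y$ must have cotype $q_Y$, but we do not know whether $X$ must
have type $2$. The reason is the restriction $r<2$ in Lemma \ref{lem:extr}. A
similar distinction occurs in the work of Talagrand \cite{Ta1,Ta2}: cotype $q$ is
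equivalent to the identity being $(q,1)$-summing for $q>2$, but not for $q=2$.

Both questions have a positive answer if the space with index $2$ is isomorphic
to the $l^2$-sum of countably many copies of itself. Indeed, let $r_j$ be the
coordinate functions on $\{-1,1\}^n$. Replace $ze_j$ and $z'e_j$ in Lemma
\ref{lem:extr} by $r_j\otimes ze_j$ and $r_j\otimes z'e_j$. This changes neither
the norms of these vectors nor the Gaussian norms, and the new pair represents
the diagonal matrix $W$ in $L^2(\{-1,1\}^n;Z)$. If $Z$ is isomorphic to $l^2(Z)$,
these spaces are uniformly complemented in $Z$, and Steps 2 and 4 go through with
$A=B=W$.

\medskip
The undecided cases do not interfere when the other space is a Hilbert space.
This leads to nonlinear descriptions of type and cotype within the class of UMD
spaces. We say that $\alpha$-H\"older functions {\em extend} if they do so as in
(i), with a constant independent of the function and the subset.

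\begin{theorem}\label{thm:char}
Let $X$ be an infinite-dimensional UMD space and let $1\le p\le2\le q<\infty$.
\begin{enumerate}
\item[(1)] $X$ has type $p$ if and only if $l^2$-valued $p/2$-H\"older functions
extend from subsets of $X$ to $X$.
\item[(2)] $X$ has cotype $q$ if and only if $X$-valued $2/q$-H\"older functions
extend from subsets of $l^2$ to $l^2$.
\item[(3)] Let $q>2$. Then $X$ has cotype $q$ if and only if $X$-valued
$1/q$-H\"older functions extend from subsets of every metric space to the whole
space.
\end{enumerate}
\end{theorem}

\begin{proof}
The `only if' parts follow from (E), as in the proof of Theorem \ref{thm:main}.
For the `if' parts recall that (i) implies (ii), and apply Theorem \ref{thm:nec}
to the pairs $(X,l^2)$, $(l^2,X)$ and $(l^1,X)$, respectively. In the first case
we obtain $p\le p_X$, and if equality holds, then $X$ has type $p$ by (b). In the
other two cases we obtain $q\ge q_X$, and if equality holds, then $X$ has cotype
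$q$ by (a).
\end{proof}

Extension theorems of the kind appearing in (3), with arbitrary metric spaces as
domains, go back to Minty \cite{Mi}.

\medskip
This note was prompted by a question of van Neerven and Veraar \cite{NV}. They
proved that, for $\dim X=\infty$ and $Y\ne\{0\}$, the Lipschitz functions from
$X$ to $Y$ vanishing at $0$ act boundedly on Gaussian sums exactly when $X$ has
cotype $2$ and $Y$ has type $2$. They also asked whether Lipschitz functions on
finite subsets of $X$ can be extended to $X$ with a loss $c(X,Y)$ that does not
depend on the number of points. For general pairs this fails by \cite{JL}, and so
the problem is to describe the pairs for which it holds. If $Y$ is reflexive,
taking pointwise weak limits shows that the existence of $c(X,Y)$ is equivalent
to (i) with $\alpha=1$. By Theorem \ref{thm:main}, for infinite-dimensional UMD
spaces the constant $c(X,Y)$ therefore exists if and only if $X$ has type $2$ and
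$Y$ has cotype $2$. This is the condition of \cite{NV} with type and cotype
interchanged.

\end{document}
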